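\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vspan}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
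\newcommand{\qede}{\hfill$\Diamond$}

\title{Global Convergence of the Douglas--Rachford Method for Distance Matrix Completion with Interval Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Douglas--Rachford method for rank constrained semi-definite feasibility problems whose data are known only to within tolerances, so that the convex relaxation is not exact. Suppose that exact data would stably determine a matrix of rank $r$, and that the tolerances are small and satisfy a strong regularity condition. We prove that the undamped method, with any rank bound $s>r$, converges linearly to a solution from every starting point. Alternating between the bounds $r$ and $r+1$ gives a solution of rank exactly $r$. The spare dimension is needed: with the bound $r$, the method converges globally for exact data but can fail for arbitrarily small tolerances. The results apply to every generic universally rigid framework, and to reconstructing a random point cloud from noisy measurements of its short distances.
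\end{abstract}

\section{Introduction}
Recovering a configuration of points from some of its pairwise distances is a basic task in molecular conformation and sensor network localization. It can be posed as a feasibility problem with two sets: a convex set $C_1$ which records the measurements, and a non-convex set $C_2^s$ which expresses embeddability in $\R^s$ through a rank bound. Arag\'on Artacho, Borwein and Tam \cite{ABT,BT} found that the \emph{Douglas--Rachford method}, applied to these sets from a random starting point, can reconstruct proteins from their short interatomic distances. Since measurements contain errors, the model in \cite[\S3.3.1, \S4.3]{ABT} lets each measured entry range over an interval.

Tam \cite{Tam} computed the normal cones to $C_2^s$ and, using a theorem of Phan \cite{Phan}, obtained local linear convergence for exact data under \emph{strong regularity}. He asked whether this condition holds generically. Other convergence results for the method under sparsity or rank constraints are also local \cite{HLN,GG}. Published global results for non-convex feasibility treat special pairs of sets, such as a line and a sphere \cite{Benoist,ABTglobal,DaoTam}, or give stationary points of a damped variant \cite{LiPong}.

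Discarding the rank bound gives a convex relaxation. For exact data it recovers the configuration precisely when the underlying framework is \emph{universally rigid} \cite{SoYe,GT}, and convex splitting methods converge locally linearly under strict complementarity \cite{KJY}. For interval data, the relaxation still gives good approximations \cite{JM}. However, it then has solutions of full rank, and truncating them need not respect the intervals. Among non-convex methods, there are recovery guarantees when the measured pairs are sampled uniformly at random \cite{SCT,LiSun}. Extra dimensions are known to remove spurious local minima of the squared-stress function \cite{CMRB,Cris}, and one suffices when all distances are known exactly \cite{YanZhao}.

\bigskip

Here we prove a global convergence theorem for the interval problem. Let $r$ be the true dimension. We assume that exact data would determine the true matrix stably within the semi-definite cone. For generic configurations this is the same as universal rigidity. Our main result, Theorem~\ref{th:main}, gives the following for short intervals which satisfy strong regularity.
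\begin{enumerate}[(a)]
\item For $s>r$, the classical Douglas--Rachford method converges linearly, from \emph{every} starting point, to a point of $C_1\cap C_2^s$.
\item If the rank bound alternates between $r$ and $r+1$, the same holds with a limit in $C_1\cap C_2^r$. The limit is thus a configuration in the true dimension which satisfies every interval constraint.
\end{enumerate}
The admissible interval length and the linear rate do not depend on the starting point. For $s\leq r+1$, they depend polynomially on the size and conditioning of the instance.

On the way we show that, for exact data, the method converges globally even with $s=r$. The main result is not merely a perturbation of this fact. Theorem~\ref{th:counter} gives a $4\times4$ problem for which arbitrarily short intervals destroy global convergence when $s=r$. We also answer the question in \cite{Tam}. With exact data, strong regularity \emph{fails} for every generic uniquely solvable instance with at least $r+2$ points. With interval data, it holds exactly when the distances that are prescribed exactly are independent in the sense of rigidity theory.

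\bigskip

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:estimates} derives inequalities for the rank constrained projection and for the iteration. Convergence is treated in Section~\ref{sec:convergence}, and applications in Section~\ref{sec:applications}.

\section{Preliminaries and Notation}\label{sec:prelim}
We equip the space $\Sym^m$ of real symmetric matrices with the trace inner product and the Frobenius norm. Eigenvalues are ordered as $\lambda_1(X)\geq\dots\geq\lambda_m(X)$, and $\lambda_j^+:=\max\{0,\lambda_j\}$. Our ambient space is $\E:=\Sym^m\times\R^q$, where $q\geq0$. The matrix block of $x\in\E$ is written $\widehat x$, and $W\in\Sym^m$ is identified with $(W,0)\in\E$. Set
$$C_2^s:=\{x\in\E:\widehat x\succeq0,\ \rank\widehat x\leq s\},\qquad K:=C_2^m.$$
For a closed set $\Omega$, the projection, the reflection and the Mordukhovich normal cone are denoted by $P_\Omega$, $R_\Omega:=2P_\Omega-I$ and $N_\Omega$. A pair $\{\Omega_1,\Omega_2\}$ is \emph{strongly regular} at a common point $x$ if $N_{\Omega_1}(x)\cap(-N_{\Omega_2}(x))=\{0\}$.

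Fix $\ox\in K$ whose matrix block $\oX$ has rank $r$, with $1\leq r<m$. Let $U$ be the orthogonal projector onto the range of $\oX$, and put
$$\cN:=\{W\in\Sym^m:\oX W=0\},\qquad \cN_+:=\{W\in\cN:W\succeq0\},\qquad \cT:=\cN^\perp\subseteq\E.$$

\begin{fact}[Projections and normals {\cite[Prop.~3.11, Th.~3.12, Cor.~3.13]{Tam}}]\label{fact:tam}
The elements of $P_{C_2^s}(z)$ are obtained by taking an ordered spectral decomposition of $\widehat z$ and replacing its eigenvalues by $\lambda_1^+(\widehat z),\dots,\lambda_s^+(\widehat z),0,\dots,0$. The vector block is unchanged. Moreover, $N_{C_2^r}(\ox)=\cN$ and $N_K(\ox)=-\cN_+$.
\end{fact}

By polarity, the closed cone generated by $K-\ox$ is $\cT+\cN_+$.

The measurements are described by a subspace $\cM\subseteq\E$. We write $P:=P_\cM$ and $P^\perp:=I-P$. The data set has the form
\begin{equation}\label{eq:C1}
C_1=\ox+B+Q.
\end{equation}
Here $B\subseteq\cM$ is closed and convex, contains $0$, and satisfies $\|b\|\leq\eps$ for all $b\in B$. It describes the tolerances, and $\eps=0$ means \emph{exact data}. The set $Q\subseteq\cM^\perp$ is closed and convex, and contains the ball in $\cM^\perp$ of radius $\rho>0$ about $0$. It describes side constraints such as non-negativity. The algorithm uses only $C_1$, not the decomposition \eqref{eq:C1}. Define
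$$\Sigma:=\cN\cap\cM,\qquad\Sigma_+:=\cN_+\cap\cM,\qquad\varphi(u):=\max_{b\in B}\ip ub\geq0.$$
As in rigidity theory, we call the elements of $\Sigma$ \emph{stresses}. We use two hypotheses, with constants $\kappa\geq1$ and $\gamma>0$:
\begin{align}
\|y-\ox\|&\leq\kappa\|P(y-\ox)\|&&\text{for all }y\in K,\tag{A1}\label{A1}\\
\varphi(W)&\geq\gamma\|W\|&&\text{for all }W\in\Sigma.\tag{A2}\label{A2}
\end{align}

\begin{remark}[Meaning of the hypotheses]\label{re:meaning}
Condition \eqref{A1} is equivalent to $\|h\|\leq\kappa\|Ph\|$ on $\cT+\cN_+$. By compactness, it holds for some $\kappa$ if and only if $(\cT+\cN_+)\cap\cM^\perp=\{0\}$. Since $N_{C_1}(\ox)=\{u\in\cM:\varphi(u)=0\}$, condition \eqref{A2} holds for some $\gamma$ if and only if $\{C_1,C_2^r\}$ is strongly regular at $\ox$.
\qede\end{remark}

All our constants are powers of
$$\Theta:=\max\left\{100,\ m,\ \kappa,\ \frac{\lambda_1(\oX)}{\lambda_r(\oX)},\ \frac{\lambda_r(\oX)}{\rho},\ \frac{\eps}{\gamma}\right\},$$
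where the last entry is omitted when \eqref{A2} is not assumed. Replacing $B$ by $\tau B$ multiplies both $\eps$ and $\gamma$ by $\tau$, and so leaves $\Theta$ unchanged.

Given rank bounds $s_k\in\{r,\dots,m\}$, a \emph{Douglas--Rachford sequence} is any sequence with
\begin{equation}\label{eq:DR}
x_{k+1}\in\tfrac12\big(I+R_{C_2^{s_k}}R_{C_1}\big)x_k\qquad(k\geq0).
\end{equation}
The classical method has constant $s_k$. Our convergence results hold for every choice of the set-valued projections.

\section{Global Estimates}\label{sec:estimates}
Rescaling $\E$ affects neither $\Theta$ nor the form of \eqref{eq:DR}. In Sections~\ref{sec:estimates} and~\ref{sec:convergence} we therefore normalize $\lambda_r(\oX)=1$, except in the statement of Theorem~\ref{th:main}. We assume \eqref{A1} throughout both sections.

\subsection{Projections and Stresses}
The non-convexity of $C_2^s$ enters our analysis through inner products $\ip{z-y}{y'}$, with $y\in P_{C_2^s}(z)$ and $y'\in K$. For the projection onto $K$ these would be non-positive. The next lemma bounds them for every $z$.

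\begin{lemma}[Projection inequalities]\label{lem:proj}
Let $s\geq r$, $z\in\E$ and $y\in P_{C_2^s}(z)$. Put $v:=z-y\in\Sym^m$, $h:=y-\ox$ and $\mu:=\lambda_1^+(v)$. Then $\ip vy=0$, and the following hold.
\begin{enumerate}[(a)]
\item $\ip v\ox\leq\lambda_1(\oX)\ip{I-U}{y}$.
\item If $y'\in K$ and every non-zero eigenvalue of $\widehat{y'}$ is at least $\lambda>0$, then $\ip v{y'}\leq\mu\|y-y'\|^2/\lambda$. In particular, $\ip v\ox\leq\mu\|h\|^2$.
\item $\|P_\cT v\|\leq\sqrt2\,\|v\|\|h\|$.
\item $\mu\leq\lambda_{r+1}^+(\widehat z)$. If $s>r$, then also $\mu\leq\|h\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be the projector onto the range of $\widehat y$. With the convention $\lambda_{m+1}:=0$, Fact~\ref{fact:tam} gives
$$v\widehat y=0,\qquad v\preceq\mu(I-V),\qquad\mu=\lambda_{s+1}^+(\widehat z)\leq\lambda_s(\widehat y).$$

(a) If $\mu=0$, the left side is non-positive. Otherwise $\rank V=s$ and $\mu V\preceq\widehat y$. Now
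$$\ip{I-V}{U}=r-\ip UV\leq s-\ip UV=\ip{I-U}{V}.$$
Since $\oX\preceq\lambda_1(\oX)U$, we obtain $\ip v\ox\leq\lambda_1(\oX)\ip{I-U}{\mu V}\leq\lambda_1(\oX)\ip{I-U}{y}$.

(b) We have $\widehat{y'}\preceq(\widehat{y'})^2/\lambda$ and $(I-V)\widehat y=0$. Hence
$$\ip v{y'}\leq\frac\mu\lambda\|(I-V)\widehat{y'}\|^2=\frac\mu\lambda\|(I-V)(\widehat{y'}-\widehat y)\|^2\leq\frac\mu\lambda\|y'-y\|^2.$$

(c) As $P_\cT v=v-(I-U)v(I-U)$, we have $\|P_\cT v\|^2\leq2\|vU\|^2\leq2\|v\oX\|^2=2\|v\widehat h\|^2$.

(d) The first claim follows from $s\geq r$. If $s>r$, then $\mu\leq\lambda_{r+1}(\widehat y)\leq\|h\|$ by Weyl's inequality.
\end{proof}

Part (a) of the next lemma produces a semi-definite stress of maximal rank. This is the certificate of uniqueness introduced by Connelly \cite{Connelly}.

\begin{lemma}[Stresses]\label{lem:stress}
The following hold.
\begin{enumerate}[(a)]
\item There is $Z\in\Sigma$ with $Z\succeq I-U$ and $\|Z\|\leq\kappa\sqrt m$.
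\item Every $f\in\cM\cap\Sigma^\perp$ equals $Pt$ for some $t\in\cT$ with $\|t\|\leq\kappa\|f\|$.
\item For all $u\in\E$, $\dist(u,\Sigma)\leq\kappa(\|P_\cT u\|+2\|P^\perp u\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the closed convex set $\{Z\in\cM:\|Z\|\leq\kappa\sqrt m\}-\cN_+$. Its support function equals $\kappa\sqrt m\|Ph\|$ for $h\in\cT+\cN_+$, and $+\infty$ elsewhere. By Remark~\ref{re:meaning}, this is at least $\ip{I-U}h$. So the set contains $I-U$. Writing $I-U=Z-W$ with $W\in\cN_+$ gives the required $Z$.

(b) The orthogonal complement of $P\cT$ in $\cM$ is $\cM\cap\cN=\Sigma$. The norm bound follows from Remark~\ref{re:meaning}.

(c) Apply (b) to $f:=Pu-P_\Sigma u$. Then
$$\|f\|^2=\ip{Pu}{t}=\ip ut-\ip{P^\perp u}t\leq\kappa\|f\|\big(\|P_\cT u\|+\|P^\perp u\|\big),$$
and $\dist(u,\Sigma)\leq\|f\|+\|P^\perp u\|$.
\end{proof}

In particular $\Sigma\neq\{0\}$. By comparison of support functions, \eqref{A2} says that $P_\Sigma B$ contains the ball in $\Sigma$ of radius $\gamma$ about $0$. Hence $\gamma\leq\eps$.

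\begin{remark}[The relaxation is never exact under \eqref{A2}]\label{re:inexact}
Choose $\alpha>0$ and $b\in B$ with $P_\Sigma b=\alpha P_\Sigma(I-U)$. By Lemma~\ref{lem:stress}(b), there is $t\in\cT$ with $P(\alpha(I-U)+t)=b$. For small $\theta>0$, the point $\ox+\theta(\alpha(I-U)+t)$ lies in $C_1$. A Schur complement shows that its matrix block is positive definite. Thus $C_1\cap K\neq C_1\cap C_2^s$ for every $s<m$.
\qede\end{remark}

\subsection{The Iteration}
For a sequence \eqref{eq:DR}, write
$$a_k:=P_{C_1}x_k,\qquad z_k:=2a_k-x_k,\qquad y_k\in P_{C_2^{s_k}}z_k,\qquad x_{k+1}=x_k+y_k-a_k.$$
The two normal vectors, the error and the residual are
$$u_k:=x_k-a_k,\qquad v_k:=z_k-y_k,\qquad h_k:=y_k-\ox,\qquad\Delta_k:=x_k-x_{k+1}.$$
Note that $\Delta_k=a_k-y_k=u_k+v_k$ and $x_k-\ox=h_k+\Delta_k+u_k$. We also put
$$\mu_k:=\lambda_1^+(v_k),\qquad\sigma_k:=\ip{u_k}{a_k-\ox}=\max_{c\in C_1}\ip{u_k}{c-\ox}.$$
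Three estimates will be used repeatedly:
\begin{align}
\|h_k\|&\leq\kappa(\|\Delta_k\|+\eps),\label{eq:h}\\
\sigma_k&\geq\varphi(u_k)+\Theta^{-1}\|P^\perp u_k\|,\label{eq:sigma}\\
\dist(u_k,\Sigma)&\leq\Theta\big(\|\Delta_k\|+\sqrt2\,\|v_k\|\|h_k\|+2\|P^\perp u_k\|\big).\label{eq:dist}
\end{align}
The first follows from \eqref{A1}, the second from \eqref{eq:C1}, and the third from Lemmas~\ref{lem:proj}(c) and~\ref{lem:stress}(c).

Since $x_{k+1}=y_k+u_k$, expanding the squares gives, for all $p,W\in\E$,
\begin{equation}\label{eq:energy}
\begin{split}
&\|x_k-p-W\|^2-\|x_{k+1}-p-W\|^2\\
&\qquad=\|\Delta_k\|^2+2\ip{u_k-W}{a_k-p}+2\ip{v_k+W}{y_k-p}.
\end{split}
\end{equation}
The iterates need not move closer to $\ox$. Up to an error of order $\eps$, however, they do move closer to its translates by large semi-definite stresses.

\begin{proposition}[A Fej\'er inequality]\label{prop:fejer}
If $W\in\Sigma$ and $W\succeq\lambda_1(\oX)(I-U)$, then
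$$\|x_{k+1}-\ox-W\|^2\leq\|x_k-\ox-W\|^2-\|\Delta_k\|^2-2\sigma_k+2\eps\|W\|.$$
\end{proposition}
\begin{proof}
Take $p=\ox$ in \eqref{eq:energy}. We have $\ip W{a_k-\ox}\leq\eps\|W\|$. By Lemma~\ref{lem:proj}(a), we also have $\ip{v_k+W}{y_k-\ox}=\ip W{y_k}-\ip{v_k}\ox\geq0$.
\end{proof}

Fix $Z$ as in Lemma~\ref{lem:stress}(a). Put $W_*:=\lambda_1(\oX)Z$ and $V_k:=\|x_k-\ox-W_*\|$. Then $\|W_*\|\leq\Theta^{5/2}$ and
\begin{equation}\label{eq:V}
V_k^2-V_{k+1}^2\geq\|\Delta_k\|^2+2\sigma_k-2\Theta^{5/2}\eps.
\end{equation}

Inequality \eqref{eq:V} makes the residual small on average, but it does not keep it small. To achieve this we follow
$$d_k:=\dist(x_k-\ox,\Sigma_+).$$
The spare dimension enters through the next lemma. When $s_k=r$, the residual can vanish while $v_k$ has large positive eigenvalues. When $s_k>r$, Lemma~\ref{lem:proj}(d) rules this out.

\begin{lemma}[Error bound]\label{lem:EB}
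Suppose $s_k>r$ and $\|v_k\|\leq R$, where $R\geq1$. Then, with $L:=R\Theta^4$,
$$d_k\leq L\big(\|\Delta_k\|+\eps+\|P^\perp u_k\|\big).$$
\end{lemma}
\begin{proof}
Let $\beta:=\|h_k\|+\|\Delta_k\|+\dist(u_k,\Sigma)$. We have
$$P_\Sigma u_k=-v_k+\Delta_k-(u_k-P_\Sigma u_k),$$
so Lemma~\ref{lem:proj}(d) gives $P_\Sigma u_k\succeq-\beta I$. As $P_\Sigma u_k\in\cN$, in fact $P_\Sigma u_k\succeq-\beta(I-U)$. Hence $P_\Sigma u_k+\beta Z\in\Sigma_+$, and $d_k\leq(1+\Theta^{3/2})\beta$. By \eqref{eq:h} and \eqref{eq:dist}, $\beta\leq2R\Theta^2(\|\Delta_k\|+\eps+\|P^\perp u_k\|)$. Finally, $2(1+\Theta^{3/2})\leq\Theta^2$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
Suppose $\eps\leq\Theta^{-6}$ and $d_k\leq\Theta^{-5}$. Then
$$\mu_k\leq d_k+2\eps,\qquad d_{k+1}\leq d_k+2\eps,\qquad\|\Delta_k\|\leq2(d_k+2\eps).$$
If the hypotheses of Lemma~\ref{lem:EB} also hold, then $d_{k+1}\leq\big(1-\frac1{5L^2}\big)d_k+2\eps$.
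\end{lemma}
\begin{proof}
Let $W:=P_{\Sigma_+}(x_k-\ox)$ and $b:=P(a_k-\ox)\in B$. Since $\|P^\perp(x_k-\ox)\|\leq d_k\leq\rho$, we have $P^\perp u_k=0$. Consequently,
$$u_k-W=P(x_k-\ox-W)-b,\qquad z_k-(\ox-W)=(I-2P)(x_k-\ox-W)+2b.$$
The first identity gives $\ip{u_k-W}{a_k-\ox}\geq-\eps d_k-\eps^2$. As $\lambda_{r+1}(\oX-W)\leq0$, the second identity and Lemma~\ref{lem:proj}(d) give $\mu_k\leq d_k+2\eps\leq2\Theta^{-5}$. By Lemma~\ref{lem:proj}(b) and \eqref{eq:h},
\begin{equation}\label{eq:cubic}
2\ip{v_k}\ox\leq4\Theta^2\mu_k(\|\Delta_k\|^2+\eps^2),\qquad\text{where }4\Theta^2\mu_k\leq0.1.
\end{equation}
Now use \eqref{eq:energy} with $p=\ox$, noting that $\ip W{y_k}\geq0$. This yields
$$d_{k+1}^2\leq d_k^2-0.9\|\Delta_k\|^2+2\eps d_k+2.1\eps^2,$$
and the bounds on $d_{k+1}$ and $\|\Delta_k\|$ follow. When Lemma~\ref{lem:EB} applies, $\|\Delta_k\|^2\geq d_k^2/(2L^2)-\eps^2$. Then $d_{k+1}^2\leq(1-0.45L^{-2})d_k^2+2\eps d_k+3\eps^2$, which implies the last claim.
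\end{proof}

\section{Convergence Properties}\label{sec:convergence}
\subsection{Exact Data}
For exact data the preceding estimates already suffice.

\begin{theorem}[Exact data]\label{th:exact}
Suppose \eqref{A1} holds, $\eps=0$ and $s_k=s\geq r$ for all $k$. Then every Douglas--Rachford sequence converges to a point of $\ox+\Sigma$, and
$$\sum_{k=0}^\infty\|y_k-\ox\|^2\leq\kappa^2\|x_0-\ox-W_*\|^2.$$
In particular, $P_{C_1}x_k\to\ox$. If $s>r$, the convergence is $R$-linear.
\end{theorem}
\begin{proof}
By \eqref{eq:V}, the sequence is bounded and $\sum_k(\|\Delta_k\|^2+2\sigma_k)\leq V_0^2$. The displayed bound follows from \eqref{eq:h}. By \eqref{eq:sigma} and \eqref{eq:dist}, all cluster points lie in $\ox+\Sigma$. Proposition~\ref{prop:fejer} shows that $\|x_k-\ox-W\|$ converges for every $W\in\Sigma$ near $2W_*$. Any two cluster points are thus equidistant from each point of an open subset of $\ox+\Sigma$, so they coincide.

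If $s>r$, Lemma~\ref{lem:EB} gives $d_k\to0$. By Lemma~\ref{lem:contract}, $d_k$ and $\|\Delta_k\|$ then decay geometrically.
\end{proof}

\subsection{Interval Data}
In this subsection we also assume \eqref{A2}. We fix $s\in\{r,\dots,m\}$, and suppose that
\begin{equation}\label{eq:small}
\eps\leq\Theta^{-15g},\qquad\text{where }g:=3^{\max\{1,s-r\}}.
\end{equation}
In particular $\eps\leq\Theta^{-45}$. We write $\nu_k:=\max\{\|u_k\|,\|v_k\|\}$. The first two lemmas hold for arbitrary rank bounds $s_k\geq r$.

\begin{lemma}[Bound on the normals]\label{lem:normals}
If $\|h_k\|\leq\Theta^{-3}$, then $\nu_k\leq2\sigma_k/\gamma+2\Theta^2\|\Delta_k\|$.
\end{lemma}
\begin{proof}
By \eqref{A2}, $\varphi(u_k)\geq\gamma\|P_\Sigma u_k\|-\eps\dist(u_k,\Sigma)$. Therefore
$$\|u_k\|\leq\varphi(u_k)/\gamma+(1+\Theta)\dist(u_k,\Sigma).$$
Using $\nu_k\leq\|u_k\|+\|\Delta_k\|$, \eqref{eq:dist} and $\Theta\geq100$, we find
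$$\nu_k\leq\varphi(u_k)/\gamma+2.02\Theta^2\|P^\perp u_k\|+1.02\Theta^2\|\Delta_k\|+0.02\nu_k.$$
By \eqref{eq:sigma} and $\gamma\leq\eps$, the first two terms sum to at most $\sigma_k/\gamma$.
\end{proof}

Call an index $k$ \emph{quiet} if $\|\Delta_k\|^2+2\sigma_k\leq\Theta^3\eps$.

\begin{lemma}[Boundedness]\label{lem:bounded}
If $k$ is not quiet, then $V_{k+1}\leq V_k$. If $k$ is quiet, then
$$V_{k+1}\leq\tfrac32\Theta^4\qquad\text{and}\qquad\|\Delta_k\|+\eps+\|P^\perp u_k\|\leq2\Theta^{-21}.$$
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:V}. At a quiet index, $\|\Delta_k\|\leq\Theta^{-21}$. Moreover $\|h_k\|\leq2\Theta^{-20}$ by \eqref{eq:h}, and $\|P^\perp u_k\|\leq\Theta^4\eps$ by \eqref{eq:sigma}. Lemma~\ref{lem:normals} gives $\|u_k\|\leq\Theta^4+1$. Hence $V_{k+1}\leq\|h_k\|+\|u_k\|+\|W_*\|\leq\frac32\Theta^4$.
\end{proof}

For the rest of this subsection the rank bounds are
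\begin{equation}\label{eq:ranks}
s_k=s\quad(k\text{ even}),\qquad s_k=\max\{s,r+1\}\quad(k\text{ odd}).
\end{equation}
For $s>r$, this is the classical method. For $s=r$, it is the \emph{cyclically anchored} Douglas--Rachford method of \cite{BNP}, with anchor $C_1$ and the sets $C_2^r$ and $C_2^{r+1}$.

The limit may have rank smaller than a rank bound in use. At such a point the corresponding set is not prox-regular, unless it equals $K$ \cite[\S4]{Tam}. We therefore need a local argument which tolerates small eigenvalues. It works by discarding those which lie below a gap in the spectrum. Put $\delta_0:=\Theta^{-6g}\eps$.

\begin{lemma}[Halving the residual]\label{lem:halve}
Let $0<\delta\leq\delta_0$, and let $k$ be even with $\|\Delta_k\|\leq\delta$. Then $\nu_k\leq7\Theta^2\delta$. Moreover, there is an even $k'$ with $k<k'\leq k+\Theta^{12g}$ such that $\|\Delta_{k'}\|\leq\delta/2$, and such that $\{x_k,\dots,x_{k'}\}$ has diameter at most $\Theta^{6g}\delta/2$.
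\end{lemma}
\begin{proof}
By \eqref{eq:h}, $\|h_k\|\leq2\Theta\eps$. Using $\ip{v_k}{y_k}=0$ and Lemma~\ref{lem:proj}(b),
$$\sigma_k=\ip{u_k+h_k}{\Delta_k}+\ip{v_k}\ox\leq\nu_k\delta+2\Theta\eps\delta+4\Theta^2\eps^2\nu_k.$$
Since $1/\gamma\leq\Theta/\eps$, Lemma~\ref{lem:normals} gives $\nu_k\leq(2\Theta\delta/\eps+8\Theta^3\eps)\nu_k+6\Theta^2\delta$. Hence $\nu_k\leq7\Theta^2\delta$.

\emph{Step 1: a spectral gap.} For $r\leq i\leq s$, let $y^{(i)}$ be obtained from $y_k$ by keeping the first $i$ terms of a fixed ordered spectral decomposition of its matrix block. Put $\eta_i:=\delta+\|y_k-y^{(i)}\|$, so that $\eta_s=\delta$. Let $j$ be the largest index in $\{r+1,\dots,s\}$ with $\lambda_j(\widehat y_k)\geq\Theta^{11}\eta_j^3/\delta^2$, and let $j:=r$ if there is none.

For $j<i\leq s$ we have $\eta_{i-1}\leq\eta_i+\lambda_i(\widehat y_k)\leq\Theta^{12}\eta_i^3/\delta^2$. That is,
$$\Theta^6\eta_{i-1}/\delta\leq(\Theta^6\eta_i/\delta)^3.$$
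Thus $y':=y^{(j)}$ and $\eta:=\eta_j$ satisfy
\begin{equation}\label{eq:eta}
\delta\leq\eta\leq\Theta^{6g-6}\delta\leq\Theta^{-6}\eps,\qquad\|y'-a_k\|\leq\eta,\qquad\|y'-\ox\|\leq3\Theta\eps.
\end{equation}
Every non-zero eigenvalue of $\widehat{y'}$ is at least $\lambda:=\Theta^{11}\eta^3/\delta^2$. For $j>r$ this is the definition of $j$. For $j=r$ it holds because $\lambda\leq\Theta^{12g-7}\eps\leq\frac12\leq\lambda_r(\widehat y_k)$.

\emph{Step 2: a reference point in $C_1$.} Put
$$\alpha:=\eta/\gamma\leq1,\qquad b:=P(a_k-\ox)\in B,\qquad f:=P(y'-a_k).$$
Since $\|f\|\leq\alpha\gamma$, condition \eqref{A2} provides $b'\in B$ with $\alpha P_\Sigma b'=(1-\alpha)P_\Sigma f$. By Lemma~\ref{lem:stress}(b), there is $t\in\cT$ with $Pt=\alpha b'-(1-\alpha)f$ and $\|t\|\leq2\Theta^2\eta$. Define
$$p:=\alpha\ox+(1-\alpha)y'+t.$$
Then $P(p-\ox)=(1-\alpha)b+\alpha b'\in B$. By \eqref{eq:eta}, $\|p-y'\|\leq5\Theta^2\eta$ and $\|p-\ox\|\leq4\Theta\eps\leq\rho$. Hence $p\in C_1$. Writing $E_l:=\|x_l-p\|$, we have $E_k\leq\nu_k+\eta+5\Theta^2\eta\leq13\Theta^2\eta$.

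\emph{Step 3: descent.} Suppose $E_l\leq15\Theta^2\eta$. The map $R_{C_1}$ is nonexpansive and fixes $p$, so $\|z_l-y'\|\leq20\Theta^2\eta$. As $y'\in C_2^s\subseteq C_2^{s_l}$, it follows that
$$\|v_l\|\leq20\Theta^2\eta,\qquad\|y_l-y'\|\leq40\Theta^2\eta,\qquad\|h_l\|\leq4\Theta\eps.$$
Apply Lemma~\ref{lem:proj}(b) to $\ox$ and to $y'$, and Lemma~\ref{lem:proj}(c) to bound $\ip{v_l}t$. This gives
\begin{align*}
\ip{v_l}p&\leq\|v_l\|\Big(\alpha\|h_l\|^2+\|y_l-y'\|^2/\lambda+\sqrt2\,\|h_l\|\|t\|\Big)\\
&\leq560\,\Theta^5\eps\eta^2+32000\,\Theta^{-5}\delta^2\leq\delta^2/32,
\end{align*}
where the last inequality uses \eqref{eq:small} and \eqref{eq:eta}. Since $\ip{u_l}{a_l-p}\geq0$, identity \eqref{eq:energy} with $W=0$ yields
\begin{equation}\label{eq:descent}
E_{l+1}^2\leq E_l^2-\|\Delta_l\|^2+\delta^2/16.
\end{equation}

Let $k'\leq\infty$ be the first even index after $k$ with $\|\Delta_{k'}\|\leq\delta/2$. We apply \eqref{eq:descent} inductively. The first two steps each increase $E_l^2$ by at most $\delta^2/16$. For even $l$ with $k<l<k'$, we get $E_{l+1}\leq E_l$ and $E_{l+2}^2\leq E_l^2-\delta^2/8$. Thus $E_l\leq14\Theta^2\eta$ for $k\leq l\leq k'$, which justifies the induction. It also gives
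$$k'-k\leq2+16(14\Theta^2\eta/\delta)^2\leq\Theta^{12g}.$$
The diameter in question is at most $28\Theta^2\eta\leq\Theta^{6g}\delta/2$.
\end{proof}

We can now prove the main result, which we state without normalization.

\begin{theorem}[Global linear convergence for interval data]\label{th:main}
Suppose \eqref{A1} and \eqref{A2} hold. Let $r\leq s\leq m$ and $g:=3^{\max\{1,s-r\}}$, and suppose
$$\eps\leq\Theta^{-15g}\lambda_r(\oX).$$
Then, for every $x_0\in\E$, every Douglas--Rachford sequence with rank bounds \eqref{eq:ranks} converges to a point
$$x_\infty\in C_1\cap C_2^s\qquad\text{with}\qquad\|x_\infty-\ox\|\leq\kappa\eps.$$
Moreover, for each integer $i\geq0$, we have $\|x_k-x_\infty\|\leq2^{-i}\eps$ whenever
$$k\geq\frac{2\|x_0-\ox\|^2}{\eps\,\lambda_r(\oX)}+\left(\frac{\lambda_r(\oX)}{\eps}\right)^3+i\,\Theta^{12g}.$$
\end{theorem}
\begin{proof}
Normalize $\lambda_r(\oX)=1$. We show that the iterates reach a neighbourhood of $\ox+\Sigma_+$, remain in it, and move within it until Lemma~\ref{lem:halve} applies.

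\emph{Step 1: arrival.} If $2j$ and $2j+1$ are not both quiet, then \eqref{eq:V} gives
$$V_{2j}^2-V_{2j+2}^2\geq(\Theta^3-4\Theta^{5/2})\eps\geq2\eps.$$
So there is an odd $k_1\leq V_0^2/\eps+1$ such that $k_1-1$ and $k_1$ are quiet. By Lemma~\ref{lem:bounded}, $V_k\leq\frac32\Theta^4$ for all $k\geq k_1$. For these $k$,
$$\|v_k\|\leq\|z_k-\ox\|\leq\|x_k-\ox\|\leq2\Theta^4.$$
Lemma~\ref{lem:EB} therefore applies at every odd $k\geq k_1$, with $L=2\Theta^8$. Since $k_1$ is quiet, $d_{k_1}\leq4\Theta^{-13}\leq\Theta^{-5}$.

\emph{Step 2: no escape.} If $k\geq k_1$ is odd and $d_k\leq\Theta^{-5}$, two applications of Lemma~\ref{lem:contract} give
$$\max\{d_{k+1},d_{k+2}\}\leq\Big(1-\frac1{20\Theta^{16}}\Big)\Theta^{-5}+4\eps\leq\Theta^{-5}.$$
Hence $d_k\leq\Theta^{-5}$ for all $k\geq k_1$. For these $k$, estimate \eqref{eq:cubic} holds, $\|\Delta_k\|\leq3\Theta^{-5}$, and $\|h_k\|\leq\Theta^{-3}$.

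\emph{Step 3: reaching a small residual.} Let $k\geq k_1$. By \eqref{eq:cubic}, the bound $\mu_k\leq\nu_k$, and Lemma~\ref{lem:normals},
\begin{align*}
2\ip{v_k}\ox&\leq0.1\|\Delta_k\|^2+4\Theta^2\eps^2\nu_k\\
&\leq0.1\|\Delta_k\|^2+8\Theta^3\eps\sigma_k+8\Theta^4\eps^2\|\Delta_k\|\\
&\leq0.1\|\Delta_k\|^2+\sigma_k+0.1\delta_0\|\Delta_k\|.
\end{align*}
Identity \eqref{eq:energy}, with $p=\ox$ and $W=0$, now gives
$$\|x_k-\ox\|^2-\|x_{k+1}-\ox\|^2\geq0.9\|\Delta_k\|^2-0.1\delta_0\|\Delta_k\|.$$
The right side is always at least $-0.1\delta_0^2$, and is at least $0.8\delta_0^2$ when $\|\Delta_k\|>\delta_0$. Group the steps in pairs and use $\|x_{k_1}-\ox\|^2\leq4\Theta^8$. We obtain an even $k_2$ with $\|\Delta_{k_2}\|\leq\delta_0$ and
$$k_2\leq k_1+1+12\Theta^8\delta_0^{-2}\leq2\|x_0-\ox\|^2/\eps+\eps^{-3}.$$
Here we used $V_0^2\leq2\|x_0-\ox\|^2+2\Theta^5$ and $8+12g\leq15g-1$.

\emph{Step 4: linear convergence.} Starting at $k_2$, apply Lemma~\ref{lem:halve} successively with $\delta=2^{-i}\delta_0$ for $i=0,1,\dots$. This covers the rest of the sequence by consecutive blocks which share their endpoints. Block $i$ has length at most $\Theta^{12g}$ and diameter at most $2^{-i-1}\eps$. Convergence and the stated rate follow.

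Along the first indices of the blocks, both $x_k-a_k$ and $a_k-y_k$ tend to zero, and $y_k\in C_2^s$. Hence $x_\infty\in C_1\cap C_2^s$. Finally, \eqref{A1} gives $\|x_\infty-\ox\|\leq\kappa\eps$.
\end{proof}

\subsection{Necessity of the Spare Dimension}
In view of Theorem~\ref{th:exact}, one might expect Theorem~\ref{th:main} to hold with the constant rank bound $r$. It does not. The tolerances make the iterates drift slowly along $\ox+\Sigma$. With no spare dimension, this drift can repeatedly carry them to a point from which they are thrown far away.

\begin{theorem}[Failure at the exact rank]\label{th:counter}
There are a rank one matrix $\ox\succeq0$ in $\Sym^4$ and matrices $A_1,\dots,A_9\in\Sym^4$ with the following properties. The sets
$$C_1=\{x\in\Sym^4:|\ip{A_j}{x-\ox}|\leq\tau,\ j=1,\dots,9\}\qquad(\tau>0)$$
satisfy \eqref{A1} and \eqref{A2}, with $\eps$ proportional to $\tau$ and $\Theta$ independent of $\tau$. Yet, for every sufficiently small $\tau$, some Douglas--Rachford sequence with $s_k\equiv1$ has $\|y_k-\ox\|\geq1$ infinitely often, and does not converge.
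\end{theorem}
\begin{proof}
Identify the diagonal matrices with $\R^4$. Fix a small $\eta>0$, and let
$$\ox:=e_1,\qquad w:=(-2,1,-\eta,0),\qquad\xi:=\frac{(0,\eta,1,0)}{\sqrt{1+\eta^2}},\qquad\cM:=w^\perp\subseteq\Sym^4.$$
Take $A_1:=e_4$ and $A_2:=2\xi-e_4$. Let $A_3$ be a unit diagonal matrix orthogonal to $w,\xi,e_4$, and let $A_4,\dots,A_9$ be an orthonormal basis of the matrices with zero diagonal. Then $Q=\R w$, and $B$ is $\tau$ times a fixed bounded neighbourhood of $0$ in $\cM$. The matrix $P_\cN w=(0,1,-\eta,0)$ is indefinite, so \eqref{A1} holds by Remark~\ref{re:meaning}. This proves the first assertion.

Start at $x_0:=\ox+20\xi$ and always choose a diagonal projection onto $C_2^1$. All iterates are then diagonal, and $y_k$ retains one largest positive entry of $z_k$, if there is one. We say that this entry is \emph{kept}. Write
$$x_k=\ox+t_k\xi+f_ke_4+c_k,\qquad c_k\in\vspan\{e_1,w\}\subseteq\Sigma^\perp,$$
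and note that $\xi,e_4\in\Sigma$. Let $(t_k',f_k')$ be the projection of $(t_k,f_k)$ onto the parallelogram with vertices $\pm(\tau,\tau)$ and $\pm(0,\tau)$. Then
\begin{equation}\label{eq:tf}
t_{k+1}=t_k-t_k'+\ip\xi{y_k},\qquad
f_{k+1}=\begin{cases}f_k',&\text{if entry $4$ is kept},\\ f_k-f_k',&\text{otherwise}.\end{cases}
\end{equation}
In particular $t_{k+1}\geq t_k-\tau$. If $t_k\geq5$, $f_k\geq-2$ and $\tau\leq1/3$, then $(t_k',f_k')=(\tau,\tau)$. By induction, $f_k\leq\tau$ for as long as $t_k$ has not fallen below $5$.

We claim that $t_k\geq5$ for all $k$. Otherwise, the first index with $t_k<5$ is immediately preceded by at least $4/\tau$ consecutive indices with $t_k\in[5,10]$. We derive a contradiction within this window. Constants in $O(\tau)$ and $O(\sqrt\tau)$ may depend on $\eta$. Those in $O(\eta)$ are absolute, and $\tau$ is small relative to $\eta$.

\emph{Step 1: entry $4$ is eventually kept.} By Lemma~\ref{lem:bounded}, the iterates are bounded independently of $\tau$. Summing \eqref{eq:V}, we find an index $j$ within $1/\tau$ steps of the start of the window with $\|\Delta_j\|=O(\sqrt\tau)$. By \eqref{eq:h} and \eqref{eq:dist}, entry $1$ is kept at $j$, and $\|c_j\|=O(\sqrt\tau)$.

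The map $P_{C_1}$ differs from the projection onto the line $\ox+\R w$ by $O(\tau)$. So, whenever entry $1$ is kept, $c_{k+1}=Sc_k+O(\tau)$. Here $S$ is the Douglas--Rachford operator of the lines $\R w$ and $\R e_1$ in the plane they span. It is a rotation multiplied by $2/\|w\|<1$. Up to and including the first index after $j$ at which entry $1$ is not kept, we thus have $\|c_k\|=O(\sqrt\tau)$ and
$$z_k=\ox-t_k\xi-f_ke_4+O(\sqrt\tau).$$
The largest entry of this vector is the first or the fourth. While entry $1$ is kept, $f_k\geq-1-O(\sqrt\tau)$ and $f_{k+1}=f_k-\tau$. Hence entry $4$ is kept at some first index $i\leq j+2/\tau$. There $f_i=-1+O(\sqrt\tau)$, so
$$z_i=(1,0,-t_i,1)+O(\eta).$$

\emph{Step 2: entry $2$ then takes over.} The approximation of $P_{C_1}$ by the projection onto the line also gives, for all $k$,
\begin{equation}\label{eq:z}
z_{k+1}=\ox+v_k+\frac{\ip w{h_k-v_k}}{\|w\|^2}\,w+O(\tau).
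\end{equation}
The first two entries of $z_{i+1}$ are therefore $(0.4,0.8)+O(\eta)$.

Consider the next $\lceil30/\eta\rceil$ steps. By \eqref{eq:tf}, the fourth entry of $z_k$ is $O(\tau)$ during them. Since $\ip\xi{z_k}=-t_k+O(\tau)$, the third entry lies in $[-11,-4]$ whenever the second lies in $[0,1]$. So entry $2$ is kept at $i+1$. Put $\zeta_k:=\big((z_k)_1,(z_k)_2-\frac12\big)$. When entry $2$ is kept and $\|\zeta_k\|\leq1$, equation \eqref{eq:z} reads
$$\zeta_{k+1}=\frac15\begin{bmatrix}1&-2\\2&1\end{bmatrix}\zeta_k+O(\eta).$$
This linear map has norm $1/\sqrt5$, and $\|\zeta_{i+1}\|=\frac12+O(\eta)$. By induction, $\|\zeta_k\|\leq0.24$ at the subsequent steps, and entry $2$ is kept with value at least $0.26$.

By \eqref{eq:tf}, each of these steps increases $t_k$ by at least $\eta/5$, and the total increase is at least $6$. We have used at most $3/\tau+30/\eta+3<4/\tau$ steps. This contradicts $t_k\in[5,10]$, and proves the claim.

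Finally, suppose entry $1$ were kept for all large $k$. Then $(t_{k+1},f_{k+1})=(t_k,f_k)-(t_k',f_k')$. As the parallelogram contains a disc about $0$, this sequence reaches $0$ in finitely many steps, contrary to the claim. So $(y_k)_1=0$ infinitely often. At these indices $\|h_k\|\geq1$, and $\|\Delta_k\|\geq1/\kappa-\eps$ by \eqref{eq:h}.
\end{proof}

\begin{remark}[What survives at the exact rank]
Under the hypotheses of Theorem~\ref{th:main}, sequences with $s_k\equiv r$ remain bounded, by Lemma~\ref{lem:bounded}. The averages of $\Delta_k$ therefore tend to zero. Applying \eqref{A1} to the averages of $y_k$ gives $\|\frac1k\sum_{j<k}y_j-\ox\|\leq\kappa\eps+O(1/k)$.
\qede\end{remark}

\section{Implications and Applications}\label{sec:applications}
\subsection{Low-Rank Linear Systems}
Take $q=0$ and $\cM=\vspan\{A_1,\dots,A_p\}\subseteq\Sym^m$.

\begin{corollary}[Noisy linear measurements]
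Suppose \eqref{A1} holds at $\oX$, and let $s>r$. There is $\tau_0>0$ with the following property. If $0<\tau\leq\tau_0$ and $|b_j-\ip{A_j}\oX|\leq\tau/2$ for all $j$, then the classical Douglas--Rachford method converges $R$-linearly, from every starting point, to a solution of
$$|\ip{A_j}X-b_j|\leq\tau\quad(j=1,\dots,p),\qquad X\succeq0,\qquad\rank X\leq s.$$
\end{corollary}
\begin{proof}
Here $Q=\cM^\perp$, and $B$ lies between two balls about $0$ in $\cM$ whose radii are proportional to $\tau$. Apply Theorem~\ref{th:main}.
\end{proof}

\subsection{Euclidean Distance Matrix Completion}
Let $p_1,\dots,p_n\in\R^r$ be distinct points which affinely span $\R^r$, with $n\geq r+2$. Their \emph{Euclidean distance matrix (EDM)} is $D_{ij}:=\|p_i-p_j\|^2$. Let the columns of $F$ be an orthonormal basis of $\mathbf1^\perp\subseteq\R^n$. We identify $\Sym^n$ isometrically with $\Sym^{n-1}\times\R^n$ so that $\widehat X=-F^\top XF$. A matrix with zero diagonal belongs to $C_2^s$ if and only if it is the EDM of points in $\R^s$ \cite[Th.~3.3]{HW}. We take $\ox:=D$.

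Let $\cI$ be the set of measured pairs $\{i,j\}$ with $i\neq j$. Given bounds $0\leq D^-_{ij}\leq D_{ij}\leq D^+_{ij}$, set
$$C_1:=\{X\in\Sym^n:X\geq0,\ X_{ii}=0\text{ for all }i,\ D_{ij}^-\leq X_{ij}\leq D_{ij}^+\text{ for }\{i,j\}\in\cI\}.$$
This has the form \eqref{eq:C1}. The subspace $\cM$ consists of the matrices supported on $\cI$ and the diagonal, and for $\rho$ we may take the least unmeasured $D_{ij}$. We have
$$\cN=\Big\{W\in\Sym^n:\sum_jW_{ij}=0\text{ and }\sum_jW_{ij}p_j=0\text{ for all }i\Big\},$$
so $\Sigma$ is the usual space of \emph{stress matrices} of the framework $(\cI,p)$. We assume that $D^-_{ij}=D^+_{ij}$ on a subset $\cI_0\subseteq\cI$, and that $D^-_{ij}<D_{ij}<D^+_{ij}$ on $\cI\setminus\cI_0$. For a molecule, $\cI_0$ might consist of the covalent bonds. The case $\cI_0=\cI$ is the one studied in \cite{Tam}.

The framework is \emph{globally rigid} if $D$ is the only EDM of points in $\R^r$ which agrees with $D$ on $\cI$. It is \emph{universally rigid} if $D$ is the only such EDM in any dimension. It is \emph{generic} if the coordinates of the points are algebraically independent over $\mathbb Q$.

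\begin{fact}[Generic rigidity]\label{fact:rigid}
Let $(\cI,p)$ be generic, with $n\geq r+2$.
\begin{enumerate}[(a)]
\item If it is globally rigid, it has a stress matrix of rank $n-r-1$ \cite{GHT}.
\item If it is universally rigid, it has a positive semi-definite stress matrix of rank $n-r-1$ \cite{GT}.
\item If it is globally rigid, it is infinitesimally rigid \cite{AR}. That is, if $w_1,\dots,w_n\in\R^r$ satisfy $\ip{p_i-p_j}{w_i-w_j}=0$ on $\cI$, then they do so for all pairs.
\end{enumerate}
\end{fact}

\begin{proposition}[Regularity and rigidity]\label{prop:rigid}
The following hold.
\begin{enumerate}[(a)]
\item $\{C_1,C_2^r\}$ is strongly regular at $D$ if and only if $(\cI_0,p)$ has no non-zero stress matrix.
\item If $\cI_0=\cI$ and $(\cI,p)$ is generic and globally rigid, then strong regularity fails.
\item A generic framework satisfies \eqref{A1} if and only if it is universally rigid.
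\end{enumerate}
\end{proposition}
\begin{proof}
(a) A stress $W$ has $\varphi(W)=0$ exactly when it vanishes on $\cI\setminus\cI_0$. Now use Remark~\ref{re:meaning}.

(b) Combine (a) with Fact~\ref{fact:rigid}(a).

(c) Every EDM lies in $K$, so \eqref{A1} implies universal rigidity. Conversely, let $\Omega$ be the stress matrix in Fact~\ref{fact:rigid}(b), and let $H\in(\cT+\cN_+)\cap\cM^\perp$. The matrix block of $-\Omega$ is positive definite on $\ker\widehat D$, and $\ip\Omega H=0$. Hence $H\in\cT$. This means that
$$H_{ij}=c_i+c_j+\ip{p_i}{w_j}+\ip{w_i}{p_j}$$
for some $c_i\in\R$ and $w_i\in\R^r$. As $H$ has zero diagonal, $H_{ij}=-\ip{p_i-p_j}{w_i-w_j}$. Fact~\ref{fact:rigid}(c) gives $H=0$, and Remark~\ref{re:meaning} gives \eqref{A1}.
\end{proof}

Part (b) answers the question raised in \cite[\S6]{Tam}: the local convergence criterion of \cite[Th.~5.12]{Tam} is met by no generic uniquely solvable instance. Theorem~\ref{th:exact} does not require strong regularity, and it applies to every generic universally rigid instance. For interval data, part (a) shows that strong regularity is a mild requirement. It is automatic when $\cI_0=\emptyset$.

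\begin{corollary}[Interval distance data]\label{cor:EDM}
Let $(\cI,p)$ be generic and universally rigid, and suppose $(\cI_0,p)$ has no non-zero stress matrix. Fix $\theta\in(0,1]$ and $r\leq s\leq n-1$. There is $\tau_0>0$ with the following property. If $0<\tau\leq\tau_0$ and
$$D_{ij}-D^-_{ij},\ D^+_{ij}-D_{ij}\in[\theta\tau,\tau]\qquad\text{for all }\{i,j\}\in\cI\setminus\cI_0,$$
then every Douglas--Rachford sequence with rank bounds \eqref{eq:ranks} converges $R$-linearly. Its limit is the EDM of $n$ points in $\R^s$ which satisfy all the constraints.
\end{corollary}
\begin{proof}
The function $W\mapsto\sum_{\{i,j\}\in\cI\setminus\cI_0}|W_{ij}|$ is a norm on $\Sigma$. We may therefore take $\eps=n\tau$ and $\gamma=c\theta\tau$, with $c>0$ independent of $\tau$. Apply Proposition~\ref{prop:rigid}(c) and Theorem~\ref{th:main}.
\end{proof}

\subsection{Reconstruction from Short Distances}
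In the protein experiments of \cite{ABT,BT}, a distance is measured when it lies below a cutoff. Accordingly, let $p_1,\dots,p_n\in[0,1]^r$, let $0<\ell\leq1$, and let $\cI$ consist of the pairs at distance at most $\ell$. We need a bound on $\kappa$. Stability estimates of order $\ell^{-4}$ for this model are due to Javanmard and Montanari \cite{JM}. We give a direct proof of the form required here, writing $\|\cdot\|_\infty$ for the largest absolute entry.

\begin{lemma}[Stability for short distances]\label{lem:cutoff}
Suppose every point of $[0,1]^r$ lies within $\delta:=\ell/(32\sqrt r)$ of some $p_i$. Let $J:=\lceil4\sqrt r/\ell\rceil$. Then
$$\|Y-D\|_\infty\leq25J^4\|P(Y-D)\|_\infty\qquad\text{for all }Y\in K.$$
In particular, \eqref{A1} holds with $\kappa=25nJ^4$.
\end{lemma}
\begin{proof}
We first show that each $c\in[0,1]^r$ is an affine combination of points $p_i$ lying within $\ell/4$ of $c$, with coefficients of $1$-norm at most $2$. Choose signs so that the points $c\pm\frac\ell8e_a$, for $a=1,\dots,r$, lie in the cube. Choose $p_{i_a}$ within $\delta$ of these points, and $p_{i_0}$ within $\delta$ of $c$. The matrix $A$ with columns $p_{i_a}-p_{i_0}$ has least singular value at least $\ell/8-2\delta\sqrt r=\ell/16$. Hence $\|A^{-1}(c-p_{i_0})\|_1\leq1/2$, which gives the required combination.

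Now fix $i,j$, and divide the segment from $p_i$ to $p_j$ into $J$ equal parts. Each has length at most $\ell/4$. Let $w_0,\dots,w_J\in\R^n$ be coefficient vectors as above for the division points, with $w_0=e_i$ and $w_J=e_j$. Put $\psi_a:=w_a-w_{a-1}$ and $\beta:=\|P(Y-D)\|_\infty$.

Since $Y\in K$, the formula $|\psi|_Y^2:=-\frac12\psi^\top Y\psi$ defines a Euclidean semi-norm on $\mathbf1^\perp$. For $Y=D$ it equals $\|\sum_l\psi(l)p_l\|^2$. The vectors $\psi_a$ and $\psi_{a+1}-\psi_a$ have $1$-norms at most $4$ and $8$, and each is supported on points whose mutual distances are all measured. Therefore
$$\big||\psi_a|_Y^2-D_{ij}/J^2\big|\leq8\beta,\qquad|\psi_{a+1}-\psi_a|_Y^2\leq32\beta.$$
By the triangle inequality, $|\psi_a-\psi_b|_Y^2\leq32J^2\beta$ for all $a,b$. Finally,
$$Y_{ij}-\tfrac12(Y_{ii}+Y_{jj})=\Big|\sum_a\psi_a\Big|_Y^2=J\sum_a|\psi_a|_Y^2-\sum_{a<b}|\psi_a-\psi_b|_Y^2.$$
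Thus $|Y_{ij}-D_{ij}|\leq(1+8J^2+16J^4)\beta$.
\end{proof}

In the next theorem, the cutoff may be within a constant factor of the connectivity threshold of the measurement graph. Below that threshold, reconstruction is impossible \cite{JM}.

\begin{theorem}[Random point clouds]\label{th:random}
There is an absolute constant $c$ with the following property. Fix $r$ and $s\in\{r,r+1\}$. Let $p_1,\dots,p_n$ be independent and uniform in $[0,1]^r$, and suppose
$$128r\left(\frac{\log n}{n}\right)^{1/r}\leq\ell\leq1,\qquad0<\tau\leq n^{-c}.$$
For $\{i,j\}\in\cI$, let $\widetilde D_{ij}$ be $D_{ij}$ plus an independent error which is uniform on $[-\tau,\tau]$, and put $D_{ij}^\pm:=\widetilde D_{ij}\pm\tau$. With probability tending to one as $n\to\infty$, the following holds simultaneously for all $x_0\in\Sym^n$.

Every Douglas--Rachford sequence with rank bounds \eqref{eq:ranks} converges to the EDM of $n$ points in $\R^s$ which satisfy all the interval constraints. This EDM differs from $D$ entrywise by $O_r(\tau/\ell^4)$. For $\delta\in(0,1)$, the iterates are within $\delta$ of it after a number of steps polynomial in $n$, $1/\tau$, $\|x_0\|$ and $\log(1/\delta)$.
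\end{theorem}
\begin{proof}
Each of the following events has probability tending to one.
\begin{enumerate}[(i)]
\item The hypothesis of Lemma~\ref{lem:cutoff} holds. To see this, divide the cube into equal subcubes with side between $\ell/(64r)$ and $\ell/(32r)$. Each has volume at least $2\log n/n$. So there are at most $n$ of them, and each is empty with probability at most $n^{-2}$.
\item The non-zero eigenvalues of $\widehat D$ lie in $[n/7,n/5]$. They are $2n$ times those of the sample covariance matrix, which tends to $I/12$.
\item All $D_{ij}$ with $i\neq j$ exceed $n^{-6}$, and all errors have absolute value at most $(1-n^{-3})\tau$. This follows from a union bound over the pairs.
\end{enumerate}
Assume these events. The lower bounds $D^-_{ij}$ are then positive. We may take $\kappa=O_r(n^5)$, $\rho=\ell^2\geq n^{-2}$ and $\eps=2n\tau$. A stress $W$ has zero row sums, so
$$\varphi(W)\geq\tau n^{-3}\sum_{i\neq j}|W_{ij}|\geq\tfrac12\tau n^{-3}\|W\|.$$
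Hence $\Theta\leq n^6$ for large $n$. Since $g=3$, Theorem~\ref{th:main} applies when $c=271$. The entrywise bound follows from Lemma~\ref{lem:cutoff}.
\end{proof}

\section{Conclusion}
With one spare dimension, used at every other step, the Douglas--Rachford method solves a natural class of rank constrained problems from every starting point, although their convex relaxations are not exact. It needs neither damping nor an initial estimate. The class includes distance matrix completion from short intervals for all generic universally rigid frameworks.

Two limitations suggest further work. First, our bound on the interval length is polynomial but has a large exponent. We have not tried to optimize it, and it does not cover the tolerances used in experiments. Second, the example in Theorem~\ref{th:counter} is not a distance problem. It remains open whether interval distance data can defeat the method with the constant rank bound $r$ on a generic universally rigid framework.

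\end{document}
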